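# The number of converters needed for parameter-independent N−μ stability of undamped machines in networks of bounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subotić and Groß give a topological test that certifies a linearized hybrid ac/dc power system under dual-port grid-forming control for all line susceptances and after any $\mu$ outages. For an ac subgrid with $n$ undamped machines, the test needs at least $(\mu+1)n$ converters or damped machines. We determine how far any test and any network design can lower this count. We use the same model, in which every ac node is a machine or a converter. For fixed $\mu\ge2$ and a maximum node degree $\Delta$ between a constant depending on $\mu$ and $n$, the least possible count is
$$n^{\Theta(\log\log\Delta/\log\Delta)}.$$
Two converters suffice for $N-1$ stability of any number of machines. In contrast, $N-2$ stability requires polynomially many converters or damped machines in every network of bounded degree. An explicit construction attains the lower bound up to a factor in the exponent that depends only on $\mu$.

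## I. Introduction

Synchronous condensers, flywheels, and wind turbines at their maximum power point contribute inertia but almost no damping. An oscillation among such machines decays only if it reaches a converter or a damped machine. For some line susceptances the contributions of different machines cancel at every such device, and the oscillation persists.

Subotić and Groß [1] exclude this cancellation with a test on the network graph. The test needs no line parameters and covers up to $\mu$ outages. However, it assigns $\mu+1$ separate devices to every undamped machine. This raises the question of how many devices are actually necessary.

The related literature falls into two groups. The first concerns stability. Later conditions for hybrid ac/dc systems cover more general device dynamics [2]. For mass-spring-damper networks without outages, Koerts, Bürger, van der Schaft, and De Persis [3] characterize stability for all parameters by a graph coloring condition. They show that the coloring problem is NP-complete, and that zero forcing is sufficient for stability but not necessary.

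The second group concerns leaky forcing, the fault-tolerant form of zero forcing introduced by Dillman and Kenter [4]. It was developed in [5], [6] and applied to resilient controllability in [7]. These works treat many particular graph families. The general bounds in [4], [5] count nodes of low degree or give $\mu+2$ devices. To the best of our knowledge, no polynomial lower bound for all networks of bounded degree is available, for stability or for leaky forcing.

This work makes two contributions. The main one is such a lower bound, with an exponent whose dependence on the degree is optimal up to a constant factor. It applies to stability itself, so no sharper test can avoid it. The second is a matching family of networks. For every $\varepsilon>0$ and every $\mu$, the family has bounded degree and needs at most $n^\varepsilon$ converters when $n$ is large.

Sec. II recalls the model and states the problem. Sec. III reduces the problem to graphs, presents the construction, and proves the main theorem. Sec. IV concludes. The supporting propositions are proved in the Appendix.

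### Notation

Logarithms are to base 2, and graphs are finite and simple. For a node set $W$, the *boundary* $\partial W$ is the set of nodes outside $W$ with a neighbor in $W$. We write $N[W]=W\cup\partial W$. An edge *leaves* $W$ if exactly one of its ends is in $W$.

## II. Power system model

### A. Network and devices

We use the linear model of [1]. The nodes of the ac graph are machines and converters, and its connected components are the *ac subgrids*. The nodes of the dc graph are converters and dc buses. The power injections are $P_{\rm ac}=L_{\rm ac}\theta$ and $P_{\rm dc}=L_{\rm dc}v$, where the Laplacians are weighted by positive susceptances and conductances.

A machine $l$ obeys
$$\dot\theta_l=\omega_l,\qquad M_l\dot\omega_l=-D_l\omega_l+P_l-P_{{\rm ac},l},\qquad T_{{\rm g},l}\dot P_l=-P_l-k_{{\rm g},l}\omega_l .$$
A converter $l$ with dual-port grid-forming control obeys
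$$\dot\theta_l=-m_{p,l}P_{{\rm ac},l}+k_{\theta,l}v_l,$$
$$C_l\dot v_l=-G_lv_l+P_l-P_{{\rm ac},l}-P_{{\rm dc},l},\qquad T_{{\rm g},l}\dot P_l=-P_l-k_{{\rm g},l}v_l .$$
A dc bus obeys the last two equations with $P_{{\rm ac},l}=0$. A device without a power source has $P_l=0$. The parameters $D_l$, $G_l$, and $k_{{\rm g},l}$ are nonnegative, and all others are positive.

A machine is *undamped* if $D_l=0$ and it has no source with $k_{{\rm g},l}>0$. Every other ac node is a *supporting device*.

### B. Problem statement

**Definition 1 (Robust $N-\mu$ stability).** Fix the device parameters. The system is *robustly $N-\mu$ stable* if the following holds for all positive ac susceptances and after deleting any set of at most $\mu$ ac nodes and ac lines in total. Along every solution, $\omega$, $v$, $P$, and the angle differences across the remaining ac lines converge to zero.

Consider all robustly $N-\mu$ stable systems, and all their ac subgrids with at least $n$ undamped machines and maximum degree at most $\Delta$. Let $d^\star(n,\mu,\Delta)$ be the least number of supporting devices in such a subgrid.

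Algorithm 1 of [1] certifies a machine through $\mu+1$ supporting devices whose only remaining edge leads to that machine. No device can play this role twice. Hence every subgrid that it certifies has at least $(\mu+1)n$ supporting devices.

## III. Stability analysis

### A. $N-\mu$ stability conditions

Let $\mathcal G$ be an ac subgrid with node set $\mathcal N$, undamped machines $\mathcal U$, and supporting devices $\mathcal D$. Write $d=|\mathcal D|$.

**Definition 2 (Patterns and witnesses).** A *pattern* is a nonzero map $\sigma:\mathcal N\to\{-1,0,1\}$ that vanishes on $\mathcal D$. A node is a *witness* of $\sigma$ if its value is zero, it has a nonzero neighbor, and all its nonzero neighbors have the same sign. The graph is *$\mu$-secure* if every pattern has at least $\mu+1$ witnesses.

Patterns without witnesses are the richly balanced colorings of [3]. The next proposition adapts the criterion of [3] to the present model.

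**Proposition 1 (Reduction to graphs).**

1. Every ac subgrid of a robustly $N-\mu$ stable system is $\mu$-secure.
2. Let $\mathcal G$ be $\mu$-secure. Place at each node of $\mathcal D$ a converter that has its own source with $k_{{\rm g},l}>0$ and no dc lines. The resulting system is robustly $N-\mu$ stable for all device parameters.

The proof of the first part uses node outages only. It produces an oscillation during which all converter signals vanish. Our lower bound therefore also holds for any other linear control that uses only measurements taken at the converters.

### B. Networks with few converters

A node outside a set $S$ is a *strict witness* of $S$ if it has exactly one neighbor in $S$. It is then a witness of every pattern with support $S$.

A *block of width $w$* is a graph whose nodes are partitioned into $w$ directed paths, called *tracks*. Its *closure* adds an input terminal before the first node of each track and an output terminal after the last. The terminals will be converters, and the other nodes will be undamped machines.

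Our initial block is the $\mu$-dimensional hypercube, with each node forming its own track. We call it a *cube*. Let $\ell=\lfloor\log\Delta\rfloor-1$ and $K=2^\ell-1$. Let $\mathcal H$ consist of the subsets of $\{1,\dots,K\}$ defined by prescribing the 2-adic valuation and $\mu-1$ binary digits, not necessarily distinct. Then $|\mathcal H|\le(2\ell)^\mu$. From a block of width $w$ we build the next block in two steps.

1. Place $K-1$ copies of the block in series between *junctions* $J_1,\dots,J_K$. Each junction has two consecutive nodes on each of the $w$ tracks, and thus $2w$ *positions*.
2. For each $H\in\mathcal H$ and each position, add $\mu+1$ new cubes. Join one node of each cube, its *hub*, to the node in that position in every $J_i$ with $i\in H$.

The use of the 2-adic valuation is the standard conflict-free coloring of intervals [8]. The recursion reuses a gadget of fixed degree at every scale.

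**Proposition 2 (Construction).** For every $\mu\ge2$ there is a constant $\Delta_\mu\ge4$ such that the following holds for $\Delta_\mu\le\Delta\le n$. There is a graph with maximum degree at most $\Delta$, $|\mathcal U|\ge n$, and
$$d\le n^{3(\mu+2)\log\log\Delta/\log\Delta},$$
in which every nonempty $S\subseteq\mathcal U$ has at least $\mu+1$ strict witnesses. The graph remains connected after any $\mu$ outages.

### C. Sweeps and thin subsets

For the lower bound, we first show that every 2-secure graph can be laid out on $d$ tracks. The idea comes from the relation between zero forcing and path-width [9]. We replace the forcing rule by a two-coloring argument of Lovász and Seymour [10], [11].

**Proposition 3 (Peeling and sweeping).** Let $\mathcal G$ be 2-secure.

1. For every nonempty $W\subseteq\mathcal U$ and all $z,z'\in\partial W$, there is $W'\subsetneq W$ with $|W\setminus W'|\le|\partial W|$ and $|\partial W'\cup\{z,z'\}|\le|\partial W|$.
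2. The set $\mathcal N$ can be partitioned into $d$ directed paths, called tracks, with *fronts* $B_0=\mathcal D,B_1,\dots,B_T$ that have the following properties. Each front contains one node of each track. The front $B_0$ consists of the first nodes and $B_T$ of the last nodes. From one front to the next, each track advances by at most one node. No edge joins the set $\mathcal N_t^-$ of nodes behind $B_t$ to the set $\mathcal N_t^+$ of nodes ahead of $B_t$.

Fix such a sweep, and let $\mathcal N^\circ=\mathcal N\set\minus(B_0\cup B_T)$ be the set of nodes that are neither first nor last on their track. Choose a track with the most nodes in $\mathcal N^\circ$, and let $\Pi$ be the set of these nodes. For each node $p$ of this track, fix a time $t(p)$ with $p\in B_{t(p)}$. The *mass* of $W\subseteq\mathcal N^\circ$ is $\|W\|=|W\cap\Pi|$.

Suppose that the maximum degree is at most $\Delta$. Give track edges weight $1$ and all other edges weight $1/\Delta$. Let $c(Z)$ be the total weight of the edges leaving $Z$. For nonempty $A\subseteq\Pi$, define
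$$r(A)=\min\{c(Z):A\subseteq Z\subseteq\mathcal N^\circ\}.$$
The edges at any node have total weight at most $3$, so $c(Z)\le3|\partial Z|$. A set $Z\subseteq\mathcal N^\circ$ meets at most $c(Z)/2$ tracks. The function $r$ is monotone and at least $2$.

The next proposition is the core of the lower bound. It shows that a set with large mass and small boundary yields a much thinner set that still has substantial mass.

**Proposition 4 (Thin subsets).** Let $\mathcal G$ be 2-secure with maximum degree at most $\Delta$. Let $0<\delta\le2^{-39}$ and $k\ge2$. Suppose that $W\subseteq\mathcal N^\circ$ satisfies $|\partial W|\le k$ and $\|W\|\ge2^{2/\delta^2}k^{50}$. Then there is a nonempty $A\subseteq\Pi$ such that $y=r(A)/(3k)$ satisfies
$$y^{80}\le(2^{39}\delta)^{18},\qquad |A|\ge2^{-1/\delta^2}\,y^{80}\,\|W\|.$$

Broadly speaking, the proof peels $W$ as in Proposition 3 while blocking one node at each end. If there is no thin subset, a single blocked node can be moved so that peeling past it costs a fixed fraction of the boundary. An extremal choice of the initial set rules out such a loss.

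### D. The least number of supporting devices

**Theorem 1 (Supporting devices in networks of bounded degree).** There is an absolute constant $c_0>0$ such that, for all $\mu\ge2$ and $4\le\Delta\le n$,
$$d^\star(n,\mu,\Delta)\ \ge\ n^{c_0\log\log\Delta/\log\Delta}.$$
If also $\Delta\ge\Delta_\mu$, then
$$d^\star(n,\mu,\Delta)\ \le\ n^{3(\mu+2)\log\log\Delta/\log\Delta}.$$

*Proof.* The upper bound follows from Propositions 1 and 2. For the lower bound, Proposition 1 shows that the subgrid is 2-secure. First assume $\Delta\ge\Delta_0$ for a sufficiently large absolute constant $\Delta_0$, and put
$$\alpha=80+20\,\frac{\log\Delta}{\log\log\Delta}.$$
We claim that
$$\|W\|\le\sqrt\Delta\,|\partial W|^\alpha\qquad\text{for all }W\subseteq\mathcal N^\circ. \tag{1}$$

Take a counterexample with $k=|\partial W|$ as small as possible. It has positive mass, so $k\ge2$. Apply Proposition 4 with $\delta^2=4/\log\Delta$. We obtain a set $A$ with $y\le2^9(\log\Delta)^{-9/80}$. For large $\Delta_0$ this gives
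$$6y\le(\log\Delta)^{-1/10},\qquad |A|>\Delta^{1/4}y^{80}k^\alpha. \tag{2}$$

Next we show that
$$|A|\le2\Delta^{3/2}(6yk)^\alpha. \tag{3}$$
Since $6yk=2r(A)\ge4$, we may assume $|A|\ge3\Delta$. Choose $Z$ attaining $r(A)$. Split $A$ into $\Delta$ groups of consecutive nodes, each of size at least $\lfloor|A|/\Delta\rfloor$. For a group with first node $p$ and last node $p'$, form the set $Z\cap\mathcal N^+_{t(p)}\cap\mathcal N^-_{t(p')}$. These $\Delta$ sets are disjoint, and each has mass at least $|A|/\Delta-3$.

At most $\Delta r(A)$ edges leave $Z$, so one of these sets has at most $r(A)$ boundary nodes outside $Z$. Its boundary nodes inside $Z$ lie on two fronts, so there are at most $r(A)$ of them. Its boundary thus has at most $2r(A)=6yk<k$ nodes. By the minimality of $k$ it satisfies (1), which gives (3).

Combining (2) and (3) yields
$$1<2\cdot6^{80}\Delta^{5/4}(6y)^{\alpha-80}\le2\cdot6^{80}\Delta^{-3/4}.$$
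This is false for large $\Delta_0$, so (1) holds. Since $|\partial\mathcal N^\circ|\le2d$, we conclude that
$$|\mathcal N|\le d\,(|\Pi|+2)\le3d\sqrt\Delta\,(2d)^\alpha. \tag{4}$$

For general $4\le\Delta\le n\le|\mathcal N|$, apply (4) with the degree bound $\max\{\Delta,\Delta_0\}\le\Delta_0n$. The pattern equal to $1$ on $\mathcal U$ shows that $d\ge3$. Hence $\sqrt n\le3\sqrt{\Delta_0}\,d(2d)^\alpha\le d^{O(\log\Delta/\log\log\Delta)}$. ∎

A set $\mathcal D$ is a $\mu$-leaky forcing set exactly when every nonempty set disjoint from it has at least $\mu+1$ strict witnesses [4], [6, Prop. 2.5]. Such a graph is $\mu$-secure. The lower bound above used only $|\mathcal N|\ge n$, and it is trivial if $\mathcal D=\mathcal N$. Together with Proposition 2, this gives the following result.

**Corollary 1 (Leaky forcing).** Fix $\mu\ge2$, and let $\Delta_\mu\le\Delta\le n$. The least $\mu$-leaky forcing number of a graph with at least $n$ nodes and maximum degree at most $\Delta$ is $n^{\Theta(\log\log\Delta/\log\Delta)}$.

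### E. Illustrative examples

*1) A single outage.* Place $n$ undamped machines on a path with a converter at each end. In any pattern, the node before the first nonzero node and the node after the last one are witnesses. Thus two converters give robust $N-1$ stability, and the hypothesis $\mu\ge2$ cannot be dropped.

*2) A transmission corridor.* Consider a fixed number of parallel lines of undamped machines, with converters only at the ends. By Theorem 1, no choice of cross connections of bounded degree makes a sufficiently long corridor robustly $N-2$ stable.

*3) A square mesh.* Arrange $n=s^2$ machines in a square grid, with a converter at both ends of every row and column. Any nonempty set of machines has a strict witness just beyond each of its four extreme sides. Hence $4\sqrt n$ converters give robust $N-3$ stability with $\Delta=4$. Theorem 1 shows that a larger constant degree lowers the exponent $1/2$ as far as desired, but never to zero.

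## IV. Conclusion and outlook

For every fixed $\mu\ge2$ and $\Delta_\mu\le\Delta\le n$, the count $(\mu+1)n$ required by the test of [1] can be lowered to $n^{\Theta(\log\log\Delta/\log\Delta)}$ and no further. The result is asymptotic, and the constant $c_0$ from our proof is far too small for numerical use. The exact exponent for a given degree remains open.

The theorem also concerns only asymptotic stability in a model with a device at every node. Decay rates and networks with passive load buses, whose Kron reduction has correlated edge weights, are natural next questions.

## Appendix

### A. Proof of Proposition 1

*Part 1.* Suppose that a pattern $\sigma$ has at most $\mu$ witnesses, and delete them. On each remaining line $uu'$ with $\sigma_u>\sigma_{u'}$, choose a flow $\phi_{uu'}>0$ from $u$ to $u'$. Each such line has at most one end of value zero. Each node of value zero has neighbors of both signs or of neither. We can therefore balance the flows at all nodes of value zero.

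Let $X$ be a connected component of the positive nodes or of the negative nodes. Let $\phi_X$ be its vector of net outflows. If $\phi_X=0$, then $X$ is an island of undamped machines and a constant frequency deviation persists.

Otherwise, give every line inside $X$ susceptance $b$ and solve
$$(M_X-bL_X)\vartheta_X=\phi_X.$$
Here $M_X$ is the diagonal inertia matrix and $L_X$ is the unweighted Laplacian of $X$. Expansion in the eigenvectors of $M_X^{-1}L_X$ shows that
$$\vartheta_X\to\frac{\mathbf 1^{\mathsf T}\phi_X}{\mathbf 1^{\mathsf T}M_X\mathbf 1}\,\mathbf 1\qquad\text{as }b\to\infty.$$
For large $b$, the vector $\vartheta_X$ therefore has the sign prescribed by $\sigma$.

Set $\vartheta=0$ at all other nodes. Give each line that carries flow the susceptance $\phi_{uu'}/(\vartheta_u-\vartheta_{u'})>0$. Then $(L_{\rm ac}\vartheta)_l=M_l\vartheta_l$ on the support of $\sigma$, and $(L_{\rm ac}\vartheta)_l=0$ elsewhere. Thus $\theta(t)=\vartheta\cos t$, with $v=0$ and $P=0$, is a solution that does not decay.

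*Part 2.* Each outage destroys at most one witness of a pattern on the surviving machines. Hence every pattern of the remaining graph has a witness. Sources with $k_{{\rm g},l}=0$ decay autonomously and can be omitted. The energy function of [1] is
$$V=\tfrac12\theta^{\mathsf T}L_{\rm ac}\theta+\tfrac12\sum_{l\in\mathcal U}M_l\omega_l^2+\tfrac12\sum_{l\in\mathcal D}k_{\theta,l}\Big(C_lv_l^2+\frac{T_{{\rm g},l}}{k_{{\rm g},l}}P_l^2\Big),$$
with sums over the surviving nodes. It is positive definite in the variables of Definition 1, and
$$\dot V=-\sum_{l\in\mathcal D}\Big(m_{p,l}P_{{\rm ac},l}^2+k_{\theta,l}G_lv_l^2+\frac{k_{\theta,l}}{k_{{\rm g},l}}P_l^2\Big).$$

Along a solution with $\dot V\equiv0$, the signals $P_l$, $v_l$, $P_{{\rm ac},l}$, and $\dot\theta_l$ vanish on $\mathcal D$. In terms of blocks of $L_{\rm ac}$, this gives $M\ddot\omega=-L_{\mathcal{UU}}\omega$ and $L_{\mathcal{DU}}\omega=0$.

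If $\omega\not\equiv0$, the span of its values is invariant under $M^{-1}L_{\mathcal{UU}}$ and contains a real eigenvector $u$. Extend $u$ by zero to $\mathcal D$. Then $L_{\rm ac}u$ vanishes wherever $u$ does, so the signs of $u$ form a pattern without witnesses. This contradiction shows that $\omega\equiv0$, and hence $L_{\rm ac}\theta=0$. LaSalle's invariance principle completes the proof. ∎

### B. Proof of Proposition 2

We show by induction that every block in the construction has two properties.

- **(a)** Every nonempty set of block nodes has at least $\mu+1$ strict witnesses in the closure.
- **(b)** The closure can be ordered, with inputs first and outputs last, so that every node other than an input comes after its track predecessor and after all other neighbors of that predecessor.

Let $S$ be a nonempty subset of a cube, and fix $u\in S$. The $2|S|$ terminals adjacent to $S$ are strict witnesses. Each other node of $S$ equals or is adjacent to at most two cube neighbors of $u$. So at least $\mu-2(|S|-1)$ of these neighbors are strict witnesses as well. The total is at least $\mu+2$. Property (b) is immediate for a cube.

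For the next block, list the inputs and then the nodes of the new cubes. Continue with the junctions and copies from left to right, and end with the outputs. In a junction, list the first node on every track before the second. In a copy, use its own order. This proves (b).

To prove (a), let $S$ be nonempty. If $S$ meets a new cube, the count above applies, except that the hub may have further neighbors in $S$. This leaves $\mu+1$ strict witnesses. Otherwise, put $I=\{i:S\cap J_i\ne\emptyset\}$ and distinguish three cases.

*The set $I$ is empty.* Apply (a) to a copy that meets $S$. The adjacent junction nodes act as its terminals and have no other neighbors in $S$.

*The set $I$ has more than $\mu$ maximal intervals.* For an interval starting at $i$, let $u$ be the first node of $S$ after $J_{i-1}$ in the order (b). For $i=1$, take the first node of $S$. The predecessor of $u$ and its other neighbors are hubs, inputs, nodes of $J_{i-1}$, or nodes between $J_{i-1}$ and $u$. None of them is in $S$, so the predecessor is a strict witness. Distinct intervals give distinct witnesses.

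*The set $I$ has between $1$ and $\mu$ maximal intervals.* Between two integers of equal 2-adic valuation lies one of higher valuation. Hence at most $\mu$ elements of $I$ attain the highest valuation in $I$. Fix one of them, $i$. It can be distinguished from the others by $\mu-1$ binary digits, so $H\cap I=\{i\}$ for some $H\in\mathcal H$. Take a node of $S\cap J_i$. The $\mu+1$ hubs for $H$ and the position of this node are strict witnesses. This completes the proof of (a).

New cube nodes have degree at most $K+\mu+2$, and junction nodes have degree at most $2+(\mu+1)(2\ell)^\mu$. Nodes of the copies keep the degrees they had in their closures. For large $\Delta_\mu$, all degrees are thus at most $\Delta$. Moreover, each step multiplies the number of nodes by at least $K-1\ge\sqrt\Delta$. It multiplies the width by at most
$$1+2^{\mu+1}(\mu+1)(2\ell)^\mu\le(\log\Delta)^{\mu+1}.$$
After $j=\lceil2\log n/\log\Delta\rceil\le3\log n/\log\Delta$ steps, the block has at least $n$ nodes. Its closure has at most $(\log\Delta)^{(\mu+2)j}$ terminals, which gives the stated bound on $d$.

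Finally, arrange the terminals in a cycle and join each to the $\mu+1$ nearest on either side. This changes no witnesses, and the terminals stay connected after $\mu$ outages. Every remaining component contains a terminal, since otherwise its indicator would be a pattern with no surviving witness. ∎

### C. Proof of Proposition 3

Let $W\subseteq\mathcal U$ be nonempty, and let $E$ be a set of at most two nodes. Write $\Gamma(F)$ for the set of nodes of $W$ adjacent to $F$. We claim that some nonempty $F\subseteq\partial W\setminus E$ satisfies $|\Gamma(F)|\le|F|$.

Suppose not. Form a matrix with rows $\partial W\setminus E$ and columns $W$. Give it algebraically independent positive entries at adjacent pairs and zeros elsewhere. By Hall's theorem, it has full row rank after any one column is deleted. Each coordinate is therefore nonzero on some kernel vector, so some kernel vector has no zero coordinate. Its signs form a pattern whose witnesses all lie in $E$. This contradicts 2-security.

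For Part 1, take $E=\{z,z'\}$ and $W'=W\setminus\Gamma(F)$. Then $\partial W'\cup E\subseteq(\partial W\setminus F)\cup\Gamma(F)$, and the stated bounds follow.

For Part 2, start from $B_0=\mathcal D$. Suppose that the set $W$ of unvisited nodes is nonempty and that $\partial W\subseteq B_t$. Choose an inclusion-minimal $F$ as in the claim, with $E=\emptyset$. Minimality gives $|\Gamma(F')|\ge|F'|$ for all $F'\subseteq F$, so $F$ has a perfect matching to $\Gamma(F)$. Advance along this matching, and put $B_{t+1}=(B_t\setminus F)\cup\Gamma(F)$. The boundary of the new unvisited set lies in $B_{t+1}$. Repeat until all nodes are visited. ∎

### D. Three lemmas on sweeps

All statements in this subsection also hold with the direction of the sweep reversed.

For $W\subseteq\mathcal N^\circ$, write $W^t=W\cap\mathcal N_t^+$. A *defect* of $W$ is a node of $N[W]$ whose successor exists and is not in $W$. Let $\operatorname{def}_t(W)$ count the defects behind $B_t$. For nonempty $S\subseteq\Pi$, let $\tau(S)=t(p)$, where $p$ is the successor of the last node of $S$.

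**Lemma 1 (Trimming).** For $W\subseteq\mathcal N^\circ$ and all times $s,t$,
$$|\partial(W^t)|\le|\partial W|-\operatorname{def}_t(W),\qquad \operatorname{def}_t(W^s)\le\operatorname{def}_t(W).$$
In particular, $|\partial(W^t)|$ is nonincreasing in $t$.

*Proof.* The successor map is a bijection from the nodes of $N[W]\cap\mathcal N_t^-$ that are not defects onto $W\setminus\mathcal N_t^+$. Hence
$$\operatorname{def}_t(W)=|\partial W\cap\mathcal N_t^-|-|W\cap B_t|.$$
The first inequality now follows from $\partial(W^t)\subseteq(\partial W\setminus\mathcal N_t^-)\cup(W\cap B_t)$.

A defect of $W^s$ is not behind $B_s$, so its successor is ahead of $B_s$ and is not in $W$. It is therefore a defect of $W$. The last statement follows from $(W^s)^t=W^t$ for $s\le t$. ∎

**Lemma 2 (Packing).** Let $A_1,\dots,A_h$ be nonempty subsets of $S\subseteq\Pi$, each entirely before the next. Let $W_1,\dots,W_h\subseteq\mathcal N^\circ$ satisfy $\operatorname{def}_{\tau(S)}(W_i)\le\beta$ and $A_i\subseteq W_i\setminus\bigcup_{j<i}W_j$. Then
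$$\sum_{i=1}^h r(A_i)\le7r(S)+12h\beta.$$

*Proof.* Let $Z$ attain $r(S)$. Put $t_0=0$ and $t_i=\tau(A_i)$, and define
$$Z_i=\big(Z\cap W_i\cap\mathcal N^-_{t_i}\big)\setminus\Big(\mathcal N^-_{t_{i-1}}\cup\bigcup_{j<i}W_j\Big).$$
These sets are disjoint, and $A_i\subseteq Z_i$. Call a node $x\in Z$ *$i$-marked* if

1. $x$ is neither behind $B_{t_{i-1}}$ nor ahead of $B_{t_i}$,
2. $x\in N[W_i]\setminus\bigcup_{j<i}W_j$, and
3. $x\in B_{t_{i-1}}\cup B_{t_i}\cup\partial W_1\cup\dots\cup\partial W_i$.

Every edge $uu'$ with $u\in Z_i$ and $u'\in Z\setminus Z_i$ has an $i$-marked end. Indeed, $u$ satisfies conditions 1 and 2. If it fails condition 3, then $u'$ satisfies conditions 1 and 2. Since $u'\notin Z_i$, it then lies in $\partial W_i\cup B_{t_i}$.

Take the tracks that meet $Z$, and discard their parts ahead of $B_{\tau(S)}$. Cut what remains after every defect of every $W_i$. This gives at most $r(S)/2+h\beta$ pieces, which contain all marked nodes. Within a piece, every node after a node of $N[W_j]$ belongs to $W_j$.

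Suppose that a piece contains marked nodes $x,x',x''$ in this order, with indices $i,i',i''$. Condition 1 gives $i\le i'\le i''$. Since $x',x''\in W_i$, condition 2 gives $i=i'=i''$. The middle node $x'$ is then on neither of the two fronts, and it is not in $\partial W_i$. It is not in $\partial W_j$ for $j<i$ either, since that would give $x''\in W_j$. This contradicts condition 3.

Thus there are at most $r(S)+2h\beta$ marked nodes. In $\sum_ic(Z_i)$, an edge leaving $Z$ is counted at most once. Any other edge is counted at most twice, and only if it has a marked end. Hence
$$\sum_ir(A_i)\le\sum_ic(Z_i)\le r(S)+6\big(r(S)+2h\beta\big).\qquad∎$$

Call a nonempty set $S\subseteq\Pi$ *critical* if it maximizes $|A|/r(A)^8$ among its own nonempty subsets $A$. Every nonempty subset of $\Pi$ contains a critical set whose ratio is at least as large. Passing to such an extremal subset is a familiar device from the extraction of expanders [12].

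The next lemma says that a set with few defects cannot contain a small typical part of a critical set without containing a constant fraction of it.

**Lemma 3 (Amplification).** Let $S$ be critical, and let $b\le1$ be an integer power of $2$. Let $R\subseteq S$ satisfy $|R|\ge b|S|$, and put $a=(b/128)^2$. There is $R^*\subseteq R$ with $|R^*|\ge b|S|/2$ such that, for all $x>0$ and $W\subseteq\mathcal N^\circ$,
$$|W\cap R^*|\ge x|S|\ \text{ and }\ \operatorname{def}_{\tau(S)}(W)\le\frac{\sqrt x\,r(S)}{24}\quad\Longrightarrow\quad|W\cap R|\ge a|S|.$$

*Proof.* Put $a_0=a$, $a_j=a_{j-1}^2$, and $\beta_j=r(S)a_j^{1/4}/24$. We construct sets $R=R_0\supseteq R_1\supseteq\cdots$. For $j\ge1$, call $W\subseteq\mathcal N^\circ$ *$j$-bad* if
$$\operatorname{def}_{\tau(S)}(W)\le\beta_j\quad\text{and}\quad|W\cap R_{j-1}|<a_{j-1}|S|.$$

Split $S$ into at most $1/a_j$ groups of at most $\lceil a_j|S|\rceil$ consecutive nodes. Start with $R_{j-1}$ as the current set, and scan the groups in order. Suppose that some $j$-bad set $W$ contains at least $a_j^2|S|$ current nodes of the group. Then record $W$ and these nodes, and remove both $W$ and the group from the current set. Let $R_j$ be the final set. Summing over the groups shows that
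$$|W\cap R_j|<a_j|S|\qquad\text{for every $j$-bad }W. \tag{5}$$

Suppose that $h$ pairs $(W_i,A_i)$ were recorded. They satisfy the hypotheses of Lemma 2, and criticality gives $r(A_i)\ge r(S)a_j^{1/4}=24\beta_j$. Hence $24h\beta_j\le7r(S)+12h\beta_j$, which means $h\le14a_j^{-1/4}$.

Each recording removes at most $a_{j-1}|S|$ nodes of $W$ and at most $a_j|S|$ further nodes of the group. Therefore $|R_{j-1}\setminus R_j|\le28a_j^{1/4}|S|$. Since $\sum_{j\ge1}a_j^{1/4}\le2\sqrt a=b/64$, the set $R^*=\bigcap_jR_j$ has the required size.

The implication is trivial for $x\ge a$. Otherwise choose $j$ with $a_j\le x<a_{j-1}$. Then $a_j>x^2$, so $\operatorname{def}_{\tau(S)}(W)\le\beta_j\le\dots\le\beta_1$. By (5), the set $W$ is not $j$-bad, and hence $|W\cap R_{j-1}|\ge a_{j-1}|S|$. Repeating this step gives $|W\cap R_0|\ge a|S|$. ∎

### E. Proof of Proposition 4

Among the subsets of $W$ with positive mass, choose $Y$ to minimize $|\partial Y|-\delta^2k\log\|Y\|$. Put $m=\|Y\|$. Comparison with $W$ gives
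$$|\partial Y|\le k,\qquad m\ge2^{-1/\delta^2}\|W\|\ge k^{50}/\delta^2.$$
Since $\log(1/\delta)<1/\delta$, minimality also gives
$$|\partial Z|>|\partial Y|-2\delta k\qquad\text{for all }Z\subseteq Y\text{ with }\|Z\|\ge\delta^2m. \tag{6}$$

For nonempty $A\subseteq Y\cap\Pi$, define
$$y(A)=\frac{r(A)}{3k}\in\Big[\frac2{3k},1\Big],\qquad q(A)=\frac{|A|}{m\,y(A)^8},\qquad\beta(A)=3\delta k\,q(A)^{1/18}.$$
If some $A$ satisfies $|A|/m>(2^{39}\delta)^{-18}y(A)^{80}$, it has both required properties. We therefore assume the opposite, which is equivalent to
$$\beta(A)\le2^{-39}\cdot3k\,y(A)^4\qquad\text{for all such }A, \tag{7}$$
and derive a contradiction. From here on, $W$ denotes a variable set.

*A game on $S$.* Let $S\subseteq\Pi$ be nonempty. Positions are subsets of $\mathcal N^\circ$, and the initial position $W_0$ contains $S$. A turn from position $W$ has two steps.

1. The *defender* names a node $p\in W\cap S$. With $z$ the predecessor of $p$, the position is trimmed to $\widehat W=W^{t(z)}$.
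2. The *opponent* chooses the next position $W'\subseteq\widehat W$, subject to $|\partial W'\cup\{z\}|\le|\partial\widehat W|$ and $|S\cap(\widehat W\setminus W')|\le k$.

The *gain* at $W$ is
$$g_S(W)=|\partial W_0|-|\partial(W^{\tau(S)})|.$$
The size of the boundary never increases during play. By Lemma 1,
$$g_S(W)\ge|\partial W_0|-|\partial W|+\operatorname{def}_{\tau(S)}(W)\ge\operatorname{def}_{\tau(S)}(\widehat W). \tag{8}$$

Let $\epsilon=2^{-48}$. We say that $S$ *withstands* $\beta$ if, from every initial position, the defender can move and ensure $|\widehat W\cap S|\ge\epsilon|S|$ in every turn until the gain first reaches or exceeds $\beta$.

**Lemma 4 (Defending one end).** Under (7), every critical $S\subseteq Y\cap\Pi$ withstands $\beta(S)$.

*Proof.* Suppose first that $\beta(S)\le1$. The defender always names the first node of $S$. Consider the first position $W'$ that does not contain $S$. If $z\notin\partial W'$, the size of the boundary has dropped by at least one. If $z\in\partial W'$, there is a defect at or after $z$ and before the missing node. In both cases (8) gives a gain of at least $1$.

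Now let $\beta(S)>1$, and use induction on $|S|$. Here $q(S)>k^{-18}$, so
$$|S|=m\,q(S)\,y(S)^8\ge(2/3)^8k^{24}\ge2^{17}k.$$
The defender plays two rounds, each on a smaller critical set. If $g_S$ reaches $\beta(S)$ at any point, nothing remains to prove. We thus consider only positions with $g_S<\beta(S)$.

Both rounds use the following observation. Let $R^*$ be given by Lemma 3, and let $X\subseteq R^*$ satisfy $q(X)\ge2^{-18}q(S)$. Then $\beta(X)\ge\beta(S)/2$, and
$$|\widehat W\cap X|\ge\epsilon|X|\quad\Longrightarrow\quad|\widehat W\cap R|\ge a|S|. \tag{9}$$
To see this, put $x=\epsilon|X|/|S|\ge2^{-66}(y(X)/y(S))^8$. By (7) and (8),
$$\frac{\sqrt x\,r(S)}{24}\ge2^{-38}\cdot3k\,y(X)^4\ge2\beta(X)\ge\beta(S)>\operatorname{def}_{\tau(S)}(\widehat W).$$
So Lemma 3 applies and gives (9).

*First round.* Apply Lemma 3 with $R=S$ and $b=1$, so that $a=2^{-14}$. Split $S$ into at most $2^{16}$ groups of at most $2^{-15}|S|$ consecutive nodes. Some group contains at least $2^{-17}|S|$ nodes of $R^*$. Since $r$ is monotone, these nodes contain a critical set $S'\subsetneq S$ with $q(S')\ge2^{-17}q(S)$.

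The defender follows the strategy for $S'$ until $g_{S'}$ reaches $\beta(S')$, at a position $W_1$. By (9), every $\widehat W$ in this round contains at least $2^{-14}|S|$ nodes of $S$. None of them precedes the named node, so at least $2^{-15}|S|$ of them come after the chosen group.

Consequently, $W_1$ contains at least $2^{-15}|S|-k$ nodes of $S$ after the group. This also holds if the round has no turns: apply (9) to the trimmed set obtained by naming the first node of $S'$. All but at most one of these nodes lie in $W_1^{\tau(S')}$. Thus
$$|S\cap W_1^{\tau(S')}|\ge2^{-17}|S|,\qquad|\partial(W_1^{\tau(S')})|\le|\partial W_0|-\beta(S)/2. \tag{10}$$

*Second round.* Apply Lemma 3 with $R=S\cap W_1^{\tau(S')}$ and $b=2^{-17}$, so that $a=\epsilon$. Choose a critical set $S''\subseteq R^*$ with $q(S'')\ge2^{-18}q(S)$. It is disjoint from $S'$, and hence smaller than $S$.

The defender follows the strategy for $S''$ with initial position $W_1^{\tau(S')}$. This is legitimate, because naming a node of $S''$ gives the same trimmed set from $W_1$ as from $W_1^{\tau(S')}$. By (9), $|\widehat W\cap S|\ge\epsilon|S|$ in every turn. If the round ends at $W$, then (10) and Lemma 1 give
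$$|\partial(W^{\tau(S)})|\le|\partial(W^{\tau(S'')})|\le|\partial(W_1^{\tau(S')})|-\beta(S'')\le|\partial W_0|-\beta(S).$$
So the gain has reached $\beta(S)$. ∎

*Defending both ends.* Choose critical sets $S_{\rm L}$ and $S_{\rm R}$ with $q\ge1/3$, among the first and the last $\lceil m/3\rceil$ nodes of $Y\cap\Pi$ respectively. For either set $S$ we have $\beta(S)\ge2\delta k$. Moreover, (7) gives $y(S)^4\ge2^{38}\delta$, and hence $|S|\ge2^{74}\delta^2m$. Since $\delta^2m\ge k$, it follows that
$$\epsilon|S|-k\ge\delta^2m. \tag{11}$$

Starting from $Y$, play two games at once: one on $S_{\rm L}$, and one on $S_{\rm R}$ with the sweep reversed. At position $W$, the defenders name $p\in S_{\rm L}$ and $p'\in S_{\rm R}$. Let $z$ be the predecessor of $p$ and $z'$ the successor of $p'$. Put
$$\widetilde W=W\cap\mathcal N^+_{t(z)}\cap\mathcal N^-_{t(z')}.$$
This set contains $p$ and $p'$, so $z,z'\in\partial\widetilde W$. Part 1 of Proposition 3 gives the next position $W'\subsetneq\widetilde W$.

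This is a legal move of the opponent in both games. Indeed, by Lemma 1 the other defender's trimming does not increase the size of the boundary. That trimming also removes no node of the set being defended. The peeling step removes at most $|\partial\widetilde W|\le k$ nodes, and $|\partial W'\cup\{z,z'\}|\le|\partial\widetilde W|$.

Positions strictly decrease, and by Lemma 4 both defenders can move while neither gain has reached its target. So there is a first position $W$ at which one of them has. By symmetry, suppose that $g_{S_{\rm L}}(W)\ge\beta(S_{\rm L})$.

By (11), $W$ still contains at least $\delta^2m$ nodes of $S_{\rm R}$, and these lie in $Z=W^{\tau(S_{\rm L})}$. On the other hand,
$$|\partial Z|\le|\partial Y|-\beta(S_{\rm L})\le|\partial Y|-2\delta k.$$
This contradicts (6). Hence (7) fails, and Proposition 4 follows. ∎
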